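\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\dist}{dist}

\title{A short convergence proof for Newton-like dynamics\\ in nonconvex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} This note concerns the long-time behavior of
\[
\left\{\begin{array}{l}
v(t)\in\partial\phi(x(t))\\
\lambda\dot x(t)+\dot v(t)+v(t)+\nabla\psi(x(t))=0,
\end{array}\right.
\]
with $\phi$ convex, $\psi$ smooth and $\lambda>0$. Bo\c{t} and Csetnek proved that a bounded trajectory converges to a critical point of $\phi+\psi$ if this sum has the Kurdyka-\L{}ojasiewicz property and $\phi$ has a Lipschitz continuous gradient. We derive their theorem from the monotonicity of one scalar function: the truncated distance to a cluster point plus the desingularized objective gap. The proof needs no analysis of the limit set, no uniformization, no cocoercivity and no exit-time argument. Adding one term to this function removes the smoothness assumption on $\phi$. We also recover their convergence rates.

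\section{Introduction and preliminaries}\label{sec1}

Attouch and Svaiter \cite{AS} proposed a continuous model of the Levenberg-Marquardt method for monotone inclusions, and Abbas, Attouch and Svaiter \cite{AAS} adapted it to structured problems. For the minimization of
\[
f:=\phi+\psi
\]
with a constant parameter $\lambda>0$, the model is
\begin{equation}\label{sys}
\left\{\begin{array}{l}
v(t)\in\partial\phi(x(t))\\
\lambda\dot x(t)+\dot v(t)+v(t)+\nabla\psi(x(t))=0\\
x(0)=x_0,\ v(0)=v_0\in\partial\phi(x_0).
\end{array}\right.
\end{equation}
Throughout, $\phi:\R^n\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, and $\psi:\R^n\to\R$ has an $L$-Lipschitz continuous gradient.

Bo\c{t} and Csetnek \cite{BC} took up the case of nonconvex $\psi$. Their main result \cite[Theorem 13]{BC} gives the convergence of bounded trajectories when $f$ has the Kurdyka-\L{}ojasiewicz (KL) property and $\phi$ has a Lipschitz continuous gradient. They first show, with quasi-Fej\'er lemmas, that the velocities vanish. They then study the limit set, make the KL inequality uniform around it by \cite[Lemma 6]{BST}, and bound the length of the trajectory using the Baillon-Haddad theorem.

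The shortest earlier route that we know is the argument of \L{}ojasiewicz \cite{Loj} and Kurdyka \cite{Kur}, in its form for systems with an angle condition; see \cite{AMA,Lag,Bar} and especially \cite[Theorem 3.2]{BBJ}. It bounds the speed near one cluster point and then proves by contradiction that the trajectory is trapped there. Two recent results are closer to \eqref{sys}. Garrido, P\'erez-Aros and Vilches \cite[Theorem 4.5]{GPV} obtain convergence from the KL property at one cluster point, for a class of Newton-like systems that contains the smooth case of \eqref{sys}. Niu \cite[Theorem 3.4]{Niu} treats a flow of the same form with $C^3$ data by uniformization.

Our purpose is to shorten these arguments. We keep the classical speed estimate, but we do not prove beforehand that the trajectory stays where it is valid. Instead, we cut off the distance to a cluster point $\ol x$ at the radius $r$ of the KL neighborhood. With $\varphi$ a desingularizing function and $c$ a suitable constant,
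\begin{equation}\label{lyap}
t\longmapsto\min\{\|x(t)-\ol x\|,r\}+c\,\varphi\big(f(x(t))-f(\ol x)\big)
\end{equation}
is then nonincreasing for large $t$, wherever $x(t)$ lies. It tends to zero along a sequence of times, hence it tends to zero.

Section \ref{sec2} proves the energy identity. Section \ref{sec3} proves the theorem of Bo\c{t} and Csetnek, and then extends it to nonsmooth $\phi$, a case which their method does not reach (see \cite[Remark 14]{BC}). Section \ref{sec4} gives the rates.

We close this section with the background that is used. The limiting subdifferential of $f$ is $\partial_Lf=\partial\phi+\nabla\psi$, where $\partial\phi$ is the convex subdifferential (see \cite[Chapter 8]{RW}). We write $\crit f=\{u\in\R^n:0\in\partial_Lf(u)\}$. If $\phi$ is differentiable, then $\partial_Lf(u)=\{\nabla f(u)\}$.

\begin{remark}\label{calc}
We use the following textbook facts (see \cite[Chapter 5]{Roy}).
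\begin{enumerate}
\item[(a)] A locally absolutely continuous function $x$ is differentiable almost everywhere and is an integral of its derivative. If $B$ is $M$-Lipschitz continuous, then $B\circ x$ is locally absolutely continuous and $\|\frac{d}{dt}B(x)\|\le M\|\dot x\|$ almost everywhere.
\item[(b)] A nonincreasing function $h:[T,+\infty)\to\R$ is differentiable almost everywhere, and $\int_s^t(-\dot h)\le h(s)-h(t)$ for $T\le s\le t$. Consequently, if $D$ is locally absolutely continuous and $\dot D\le-\dot h$ almost everywhere, then $D+h$ is nonincreasing.
\end{enumerate}
\end{remark}

\section{Energy analysis}\label{sec2}

\begin{definition}
A \emph{strong global solution} of \eqref{sys} is a pair of locally absolutely continuous functions $x,v:[0,+\infty)\to\R^n$ that satisfy the initial conditions, the inclusion for all $t\ge0$, and the differential equation for almost all $t\ge0$.
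\end{definition}

Existence and uniqueness are discussed in \cite{AAS,BC}. Our arguments apply to any given solution. We set
\[
g(t):=v(t)+\nabla\psi(x(t))\in\partial_Lf(x(t)),
\]
so that the differential equation becomes
\begin{equation}\label{eq}
\lambda\dot x+\dot v=-g.
\end{equation}
Since $g$ is continuous, $\lambda x+v$ is continuously differentiable. Thus $\dot x$ and $\dot v$ exist at the same instants, and \eqref{eq} holds at all of them. Limits of $\dot x$ and $\dot v$ are taken along these instants.

The relations in the next lemma are known (see \cite{AS,AAS,BC}). We include a direct proof.

\begin{lemma}\label{basic}
Let $(x,v)$ be a strong global solution of \eqref{sys}. Then $f\circ x$ is locally absolutely continuous and, wherever $\dot x$ exists, we have $\langle\dot x,\dot v\rangle\ge0$ and
\begin{gather}
-\frac{d}{dt}f(x)=\lambda\|\dot x\|^2+\langle\dot x,\dot v\rangle\ge\lambda\|\dot x\|^2,\label{energy}\\
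\lambda^2\|\dot x\|^2+\|\dot v\|^2\le\|g\|^2.\label{speed}
\end{gather}
\end{lemma}

\begin{proof}
For all $s,t\ge0$, the definition of a subgradient gives
\[
\langle v(t),x(s)-x(t)\rangle\le\phi(x(s))-\phi(x(t))\le\langle v(s),x(s)-x(t)\rangle .
\]
As $v$ is continuous, $\phi\circ x$ is locally absolutely continuous, with derivative $\langle v,\dot x\rangle$ wherever $\dot x$ exists. Hence $\frac{d}{dt}f(x)=\langle g,\dot x\rangle$. Dividing the difference of the outer terms by $(s-t)^2$ and letting $s\to t$ gives $\langle\dot x,\dot v\rangle\ge0$. Now take the scalar product of \eqref{eq} with $\dot x$ to get \eqref{energy}, and its squared norm to get \eqref{speed}.
\end{proof}

\section{Convergence of the trajectory for objective functions with the Kurdyka-\L{}ojasiewicz property}\label{sec3}

\begin{definition}\label{KLdef}
The function $f$ has the \emph{KL property} at $\ol x$ if there are $r>0$, $\eta\in(0,+\infty]$ and a continuous concave function $\varphi:[0,\eta)\to[0,+\infty)$, with $\varphi(0)=0$ and with a positive continuous derivative on $(0,\eta)$, such that
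\begin{equation}\label{KL}
\varphi'\big(f(u)-f(\ol x)\big)\dist\big(0,\partial_Lf(u)\big)\ge1
\end{equation}
whenever $\|u-\ol x\|<r$ and $0<f(u)-f(\ol x)<\eta$. It is a \emph{KL function} if this holds at every $\ol x$ with $\partial_Lf(\ol x)\neq\emptyset$.
\end{definition}

The following is \cite[Theorem 13]{BC}. It is assumed there in addition that $f$ is bounded from below, which we do not need.

\begin{theorem}\label{main}
Let $\phi:\R^n\to\R$ be convex with $\rho^{-1}$-Lipschitz continuous gradient, where $\rho>0$. Let $(x,v)$ be a strong global solution of \eqref{sys}, so that $v=\nabla\phi(x)$ and $g=\nabla\phi(x)+\nabla\psi(x)$. If $f$ is a KL function and $x$ is bounded, then:
\begin{itemize}
\item[(i)] $\dot x,\dot v,g\in L^2([0,+\infty);\R^n)$, $\langle\dot x,\dot v\rangle\in L^1([0,+\infty);\R)$, and $\dot x(t)$, $\dot v(t)$, $g(t)$ tend to $0$ as $t\to+\infty$;
\item[(ii)] $x(t)$ converges to some $\ol x\in\crit f$ as $t\to+\infty$.
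\end{itemize}
\end{theorem}

\begin{proof}
Put $\kappa=\lambda+\rho^{-1}$. By \eqref{eq} and Remark \ref{calc}(a),
\begin{equation}\label{rel}
\|g\|\le\kappa\|\dot x\|\quad\text{almost everywhere.}
\end{equation}
Choose $t_k\to+\infty$ such that $x(t_k)$ converges, say to $\ol x$. The gap $E(t):=f(x(t))-f(\ol x)$ is nonincreasing by \eqref{energy}, and $E(t_k)\to0$. So $E\ge0$ and $E(t)\to0$. Take $r,\eta,\varphi$ from the KL property at $\ol x$, and $T$ with $E(T)<\eta$. For $t\ge T$ define
\[
D(t)=\min\{\|x(t)-\ol x\|,r\},\qquad h(t)=\frac{\kappa}{\lambda}\,\varphi(E(t)).
\]
The function $h$ is nonincreasing and tends to $0$.

We claim that $\dot D\le-\dot h$ at every $t>T$ where $x$, $D$ and $h$ are differentiable. If $D(t)=r$, then $t$ maximizes $D$, so $\dot D=0\le-\dot h$. If $D(t)<r$, then, since $\dot D\le\|\dot x\|$, it suffices to show that
\begin{equation}\label{length}
\|\dot x\|\le-\dot h .
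\end{equation}
This is clear if $\dot x=0$. Otherwise $\dot E<0$ by \eqref{energy}, which forces $E>0$. Then \eqref{KL}, \eqref{rel} and \eqref{energy} give in turn
\[
\|\dot x\|\le\varphi'(E)\|g\|\,\|\dot x\|\le\kappa\,\varphi'(E)\|\dot x\|^2\le-\frac{\kappa}{\lambda}\,\varphi'(E)\dot E=-\dot h .
\]
The claim is proved, so $D+h$ is nonincreasing by Remark \ref{calc}(b). It tends to $0$ along $(t_k)$. Hence $D(t)\to0$, that is, $x(t)\to\ol x$.

Integrating \eqref{energy} gives $\dot x\in L^2$ and $\langle\dot x,\dot v\rangle\in L^1$. Then $g\in L^2$ by \eqref{rel}, so the limit $\nabla f(\ol x)$ of $g(t)=\nabla f(x(t))$ must be $0$. Finally, \eqref{speed} gives $\dot v\in L^2$ and $\dot x(t),\dot v(t)\to0$.
\end{proof}

\begin{remark}
Estimate \eqref{length} is the classical one of \cite{Loj,Kur}. The simplification lies in the way it is used. The trapping argument first sets aside the trajectories on which $E$ reaches $0$. It then selects a time at which both $\|x-\ol x\|$ and $h$ are small, introduces the first later exit time from the ball, and shows by contradiction that this time is infinite. Convergence is finally deduced from finite length. The monotonicity of \eqref{lyap} replaces these steps. We do not know an earlier use of the truncation for this purpose, though so elementary a device may be folklore.

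The proof uses only one cluster point of $x$ and the KL property at that point. It does not use the concavity of $\varphi$.
\end{remark}

The rest of this section is an extension and is not needed for Theorem \ref{main}. For nonsmooth $\phi$, inequality \eqref{rel} can fail, because $v$ may move while $x$ is at rest. The remedy is to add $\|g\|$ to the distance before truncating.

This has a discrete precedent. The vector $g$ is the value of Robinson's normal map at $x+v/\lambda$, and merit functions of the form $f(x)+c\|g\|^2$ are used in \cite{OM,QJM} for the KL analysis of normal map algorithms. The use of Young's inequality below is modeled on discrete KL proofs such as \cite{AB}, and the idea of differentiating $\|g\|^2$ comes from \cite[Lemma 6]{BC}.

\begin{theorem}\label{nonsmooth}
Let $\phi$ be proper, convex and lower semicontinuous, and let $(x,v)$ be a strong global solution of \eqref{sys}. If $f$ is a KL function and $x$ is bounded, then statements (i) and (ii) of Theorem \ref{main} hold with $g=v+\nabla\psi(x)$. Moreover, $v(t)\to-\nabla\psi(\ol x)$ and $\dot x,\dot v\in L^1([0,+\infty);\R^n)$.
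\end{theorem}

\begin{proof}
Being lower semicontinuous, $f$ is bounded from below on the bounded range of $x$. So \eqref{energy} gives $\dot x\in L^2$ and $\langle\dot x,\dot v\rangle\in L^1$. Put $q=\|g\|$. By \eqref{eq} we have $\dot g+g=\frac{d}{dt}\nabla\psi(x)-\lambda\dot x$, and therefore
\begin{equation}\label{q}
\dot q+q\le(\lambda+L)\|\dot x\|\quad\text{almost everywhere.}
\end{equation}
Indeed, the left-hand side equals $\langle g,\dot g+g\rangle/q$ where $q>0$, and it vanishes almost everywhere on the set where $q$ takes its minimal value $0$. Multiplying \eqref{q} by $2q$ and using Young's inequality, we get $\frac{d}{dt}q^2+q^2\le(\lambda+L)^2\|\dot x\|^2$. Thus $q\in L^2$.

We can therefore choose $t_k\to+\infty$ such that $q(t_k)\to0$ and $x(t_k)$ converges, say to $\ol x$. Then $v(t_k)\to\ol v:=-\nabla\psi(\ol x)$. The subgradient inequality at $x(t_k)$ and lower semicontinuity give, for all $y\in\R^n$,
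\[
\phi(y)-\langle\ol v,y-\ol x\rangle\ge\limsup_{k\to+\infty}\phi(x(t_k))\ge\liminf_{k\to+\infty}\phi(x(t_k))\ge\phi(\ol x).
\]
Hence $\ol v\in\partial\phi(\ol x)$, which means that $\ol x\in\crit f$. The choice $y=\ol x$ shows that $\phi(x(t_k))\to\phi(\ol x)$. So $E:=f(x)-f(\ol x)$ is again nonincreasing with limit $0$.

Take $r,\eta,\varphi,T$ as before, put $K=1+\lambda+L$, and define for $t\ge T$
\[
D(t)=\min\{\|x(t)-\ol x\|+q(t),r\},\qquad h(t)=\frac{K^2}{2\lambda}\,\varphi(E(t)).
\]
Almost everywhere on $\{D=r\}$ we have $\dot D=0\le-\dot h$. Almost everywhere on $\{D<r\}$ we have
\begin{equation}\label{key}
\dot D+\frac q2\le K\|\dot x\|-\frac q2\le-\dot h.
\end{equation}
The first inequality follows from \eqref{q}. The second is clear if $\dot x=0$. Otherwise $E>0$, so $\varphi'(E)q\ge1$ by \eqref{KL}, and Young's inequality and \eqref{energy} give
\[
K\|\dot x\|-\frac q2\le\frac{K^2\|\dot x\|^2}{2q}\le\frac{K^2}{2}\,\varphi'(E)\|\dot x\|^2\le-\dot h .
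\]
Thus $D+h$ is nonincreasing, and it tends to $0$ along $(t_k)$. It follows that $x(t)\to\ol x$ and $q(t)\to0$, and so $v(t)\to\ol v$. In particular, \eqref{key} holds for almost all large $t$, and integrating it gives $q\in L^1$. The remaining assertions on $\dot x$ and $\dot v$ follow from \eqref{speed}.
\end{proof}

\section{Convergence rates}\label{sec4}

We return to smooth $\phi$ and recover \cite[Theorem 15]{BC}. Once \eqref{length} is available, the computation is the standard one (compare \cite{BDL,BBJ}).

\begin{theorem}\label{rates}
In the setting of Theorem \ref{main}, let $\ol x$ be the limit of $x$, so that $v(t)\to\nabla\phi(\ol x)=-\nabla\psi(\ol x)$. Suppose that $\theta\in(0,1)$ is a \L{}ojasiewicz exponent of $f$ at $\ol x$, that is, for some $C,r>0$,
\begin{equation}\label{loj}
|f(u)-f(\ol x)|^\theta\le C\|\nabla f(u)\|\quad\text{whenever }\|u-\ol x\|<r.
\end{equation}
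Put $\Delta(t)=\|x(t)-\ol x\|+\|v(t)-\nabla\phi(\ol x)\|$. Then there are $a,b>0$ such that, for all large $t$:
\begin{itemize}
\item[(i)] $\Delta(t)=0$, if $\theta<\frac12$;
\item[(ii)] $\Delta(t)\le a\exp(-bt)$, if $\theta=\frac12$;
\item[(iii)] $\Delta(t)\le(at+b)^{-\frac{1-\theta}{2\theta-1}}$, if $\theta>\frac12$.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{loj}, in the proof of Theorem \ref{main} we may take $\varphi(s)=\frac{C}{1-\theta}s^{1-\theta}$, $\eta=+\infty$ and $T=0$. Fix $\tau\ge0$ such that $\|x(t)-\ol x\|<r$ for all $t\ge\tau$. Integrating \eqref{length} over $[t,+\infty)$ gives $\|x(t)-\ol x\|\le h(t)$ for $t\ge\tau$. Since $\nabla\phi$ is Lipschitz continuous, there is $A>0$ with
\begin{equation}\label{gap}
\Delta(t)\le A\,E(t)^{1-\theta}\quad\text{for all }t\ge\tau.
\end{equation}
If $E$ vanishes at some time, then $\Delta(t)=0$ for all large $t$ and we are done. Assume therefore that $E>0$. By \eqref{energy}, \eqref{rel} and \eqref{loj},
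\[
E^{-2\theta}\dot E\le-c\quad\text{almost everywhere on }[\tau,+\infty),\qquad c:=\frac{\lambda}{\kappa^2C^2}.
\]
We integrate this inequality from $\tau$ to $t$.

(i) We get $E(t)^{1-2\theta}\le E(\tau)^{1-2\theta}-c(1-2\theta)(t-\tau)$, which is impossible for large $t$. So $E$ does vanish at some time.

(ii) We get $E(t)\le E(\tau)\exp(-c(t-\tau))$, and \eqref{gap} gives the assertion.

(iii) For $t\ge2\tau+1$ we get
\[
E(t)^{1-2\theta}\ge c(2\theta-1)(t-\tau)\ge c\left(\theta-\tfrac12\right)(t+1).
\]
By \eqref{gap}, the assertion holds with $a=b=c\left(\theta-\frac12\right)A^{-\frac{2\theta-1}{1-\theta}}$.
\end{proof}

\end{document}
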